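# Random Cuts for Revenue Optimization: Sharp and Dimension-Free Regret for Interpretable Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

A black-box demand model can be distilled into a decision tree that posts one price per leaf. Biggs, Sun and Ettl showed that if revenue is $L$-Lipschitz in $d$ features, a tree of depth $k$ loses at most $2L\sqrt d\,2^{-k/d}$ beyond the loss due to the teacher. We determine the worst-case loss in expected revenue up to universal constants. It equals their bound multiplied by $\min\{1,\sqrt{(H+\log m)/\min(k,d)}\}$, where $m$ is the number of prices and $H$ is the relative entropy from the feature distribution to the log-concave class. A simple random tree attains this rate and keeps the earlier pointwise guarantee up to a constant. For log-concave features we also prove a dimension-free bound, governed by the covariance spectrum.

## 1. Introduction

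A firm that personalizes prices must be able to explain them. A decision tree allows this, since each price follows from a short list of threshold rules. Each added level makes the policy harder to audit, so the firm needs to know how much revenue a given depth can secure.

Biggs, Sun and Ettl (2021) study this question in a student-teacher framework. A teacher estimates demand, and a tree assigns to each leaf the price with the highest predicted revenue. Their main theorem gives a tree of depth $k$ whose regret at every point of $[0,1]^d$ is at most

$$2\Lambda+2\mathcal K(n),\qquad \Lambda:=L\sqrt d\,2^{-k/d},\tag{1}$$

where $\mathcal K(n)$ is the error of the teacher. The proof charges each leaf for its full diameter, which is costly when there are many features. For $k\le d$, the term $2\Lambda$ is at least $L\sqrt d$, and a single price already achieves that.

We show that revenue can be nearly constant over most customers in a leaf even when the leaf is wide. Our contributions are as follows.

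- **A stronger guarantee under the same assumptions.** We reduce the term $\Lambda$ in expected regret by the factor $\sqrt{(H+\log m)/\min(k,d)}$ (Theorem 1). Take a fixed price ladder, and features that are log-concave or have bounded density. The loss is then $O(L\sqrt{d/k})$ for $k\le d$ and $O(L2^{-k/d})$ for $k\ge d$.
- **A dimension-free guarantee.** For log-concave features with covariance $\Sigma$, the loss is at most $L\sigma_k$ up to logarithmic factors, where $\det(I+\Sigma/\sigma_k^2)=4^k$ (Theorem 2). The eigenvectors of $\Sigma$ need not be aligned with the axes.
- **Matching lower bounds.** Theorem 1 is optimal jointly in $k,d,m$ and $H$, and Theorem 2 is optimal up to a factor $\log k$ for polynomial and exponential spectra (Theorem 3). The pointwise rate in (1) cannot be improved, so a gain in order must concern expected revenue.

## 2. Related literature

Prescriptive trees were developed by Kallus (2017) and Bertsimas et al. (2019), and more recently by Drissi et al. (2026). Athey and Wager (2021) bound regret against the best policy in a class. Our benchmark is the unrestricted optimum, and (1) is the closest result we know for it. Cui and Hamilton study segmented pricing based on predicted valuations, without restricting segments to axis-aligned rules.

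Approximation rates for trees are given by Xu et al. (2026), whose gains come from sparsity and anisotropy of the target. Ai et al. (2026) use dyadic tree approximations in policy learning. Tan et al. (2022) derive lower bounds for additive regression from rate-distortion theory. We assume only Lipschitz continuity of revenue, and our constants do not depend on $d$.

Our approach is related to the pinning lemma, which says that revealing a few coordinates reduces correlations (Raghavendra and Tan, 2012). Eldan (2020) reduces the average covariance to at most $\sigma^2I$ at an entropy cost of $\log\det(I+\Sigma/\sigma^2)$. El Alaoui and Montanari (2022) interpret his decomposition as observing the features in Gaussian noise. A tree cannot make that observation. We obtain a similar trade-off with a fixed number of threshold splits, for nonlinear revenue functions. We do not use the recent proof of the Kannan–Lovász–Simonovits conjecture (Bizeul et al., 2026). It gives concentration at the scale of the largest standard deviation in a cell, which can be of the order of the cell's diameter.

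Several of our tools come from earlier work. The posterior-mean operator in Lemma 2 is studied by Klartag and Putterman (2023). Lemma 3 adapts the classical isometry between Gaussian and Poisson chaos (see Last and Penrose, 2011), and was suggested by comparisons with erasure channels (Polyanskiy and Wu, 2017). Oblivious random thresholds appear in explainable clustering (Gamlath et al., 2021). Appendix C combines column selection (Boutsidis et al., 2014) with companded, dithered and predictive quantization (see Gray and Neuhoff, 1998). Appendix D uses Korobov's averaging argument for good lattice points (see Niederreiter, 1992).

## 3. Methodology

### 3.1 Problem formulation

An item has features $X\sim\mu$ in $[0,1]^d$. It is offered at a price from a ladder $\mathcal P\subset[0,1]$ of size $m\ge2$. The purchase probability is $f(x,p)$, and the expected revenue is $r(x,p)=pf(x,p)$. The pointwise and expected regret of a policy $\tau$ are

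$$\operatorname{reg}(\tau,x)=\max_{p}r(x,p)-r(x,\tau(x)),\qquad \operatorname{Reg}_\mu(\tau)=\mathbb E_\mu\operatorname{reg}(\tau,X).$$

Let $\mathcal T(k)$ be the trees of depth at most $k$ with splits of the form $x_j\le\theta$ and one price per leaf. We have independent training features $x_1,\dots,x_n\sim\mu$ and a teacher $\hat f$, which may be trained on the same sample. Given a partition, the *student* $\hat\tau$ prices each leaf $l$ by the rule of Biggs et al.:

$$\hat p_l\in\arg\max_{p}\sum_{i:\,x_i\in l}p\hat f(x_i,p).\tag{2}$$

A leaf with no training point receives the teacher's best price at an arbitrary point of that leaf.

A distribution is *log-concave* if it has a log-concave density on some affine subspace. Examples are Gaussians with any covariance, their truncations to convex sets, and uniform laws on convex sets. Define

$$H(\mu)=\inf\{\mathrm{KL}(\mu\|\nu):\nu\text{ log-concave}\}\in[0,\infty].$$

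If $\mu$ has density at most $b$ on the cube, then $H(\mu)\le\log b$.

Throughout, $k\ge1$ and $\kappa=\min(k,d)$. Norms are Euclidean, and $c,C$ denote positive universal constants.

### 3.2 Approximation guarantees

We use the two assumptions behind (1).

**Assumption 1.** $|f(x,p)-\hat f(x,p)|\le\mathcal K(n)$ for all $x,p$.

**Assumption 2.** $|r(x,p)-r(x',p)|\le L\|x-x'\|$ for all $x,x',p$.

**Theorem 1.** *There is a random tree partition of depth $k$, whose law depends only on $k$ and $d$, with the following properties under Assumptions 1 and 2.*

*(a) For every realization and every $x$, $\operatorname{reg}(\hat\tau,x)\le\frac92\Lambda+2\mathcal K(n)$.*

*(b) For every distribution $\mu$,*

$$\mathbb E\operatorname{Reg}_\mu(\hat\tau)\le C\Lambda\left(\min\left\{1,\sqrt{\frac{H(\mu)+\log m}{\min(k,d)}}\right\}+\frac{2^k}{n}\right)+2\mathcal K(n).$$

The expectation is over the partition and the sample. The term $2^k/n$ can be dropped once $n\ge2^k\sqrt\kappa$.

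A partition adapted to the features can do much better. In the next theorem the feature space may be all of $\mathbb R^d$.

**Theorem 2.** *Let $\mu$ be log-concave with covariance $\Sigma\ne0$, and define $\sigma_k>0$ by*

$$\det(I+\Sigma/\sigma_k^2)=4^k.$$

*There is a random tree partition of depth at most $k$, whose law depends only on $\mu$ and $k$, such that under Assumptions 1 and 2,*

$$\mathbb E\operatorname{Reg}_\mu(\hat\tau)\le CL\sigma_k\log(2\kappa)\sqrt{\log m}+\frac{2^k}{n}+2\mathcal K(n).$$

Since $\kappa\le k$, this bound is uniform in $d$. The following lower bounds apply to all trees, including those built with full knowledge of $f$ and $\mu$.

**Theorem 3.** *Fix $k,d\ge1$, $m\ge2$ and $L>0$. In each case below, suppose $B\le1/m$. Then there are a ladder of $m$ prices and a demand function, nonincreasing in price and satisfying Assumption 2, such that $\operatorname{Reg}_\mu(\tau)\ge cB$ for every $\tau\in\mathcal T(k)$.*

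*(a) Given any $H\ge0$, $\mu$ is a suitable distribution on $[0,1]^d$ with $H(\mu)\le H$, and*

$$B=\Lambda\min\{1,\sqrt{(H+\log m)/\kappa}\}.$$

*(b) Given any $s\le d$, $\mu$ is uniform on an axis-aligned box with variances $\lambda_1\ge\dots\ge\lambda_d>0$, and*

$$B=L(\lambda_1\cdots\lambda_s)^{1/(2s)}\,2^{-k/s}\sqrt{\min(s,\log m)}.$$

The condition $B\le1/m$ holds for small $L$. It is used only to keep purchase probabilities monotone and in $[0,1]$. Taking $H=\kappa$ in (a) shows that pointwise regret of order $\Lambda$ is unavoidable even with two prices.

**Corollary 4 (continuous prices).** *Allow all prices in $[0,1]$, and suppose $\varepsilon=\Lambda/\sqrt\kappa$ is below a universal constant. Over log-concave $\mu$ on the cube and nonincreasing demand satisfying Assumption 2,*

$$\sup_{\mu,f}\ \inf_{\tau\in\mathcal T(k)}\operatorname{Reg}_\mu(\tau)=\Theta\Big(\varepsilon\sqrt{\min\{k,\,d,\,\log(1/\varepsilon)\}}\Big).$$

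Appendices B to D contain the proofs.

### 3.3 Recursive partitioning with random cuts

Let $Q$ be a box with half-widths $a_1,\dots,a_d>0$. A *random cut of $Q$* chooses coordinate $j$ with probability proportional to $a_j^2$, and then a uniform threshold on that side of $Q$. The tree in Theorem 1 is built in three steps.

1. **Bisect.** For $k-\kappa$ levels, halve every cell, cycling through the coordinates.
2. **Cut.** For each resulting cell $Q$, draw $\kappa$ independent random cuts of $Q$. Apply the $i$th cut at every node of the $i$th level of the subtree rooted at $Q$.
3. **Price.** Apply rule (2).

The random cuts may leave the diameter of a cell almost unchanged. Their role is to imitate a noisy observation of all the features. In a cell of diameter $D$, they estimate any Gaussian average as accurately as an observation of $x+\sigma G$ does, where $G$ is standard Gaussian and $\sigma\approx D/\sqrt\kappa$. Under a log-concave law, such an observation determines each revenue function to within about $L\sigma$.

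For Theorem 2, the first step is replaced by successive quantization of a few selected features.

## 4. Comparison with the existing guarantee

Fix $m$ and $H$, and let the target loss be $\delta\le L$. Bound (1) calls for depth $d\log_2(2L\sqrt d/\delta)$, whereas Theorem 1 calls for $d\log_2(L/\delta)+O(d)$. The number of segments falls by a factor $d^{d/2}e^{-O(d)}$.

Theorem 2 also changes the rate of decay in $k$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$. In every row below, (1) gives only $\sqrt d\,2^{-k/d}$.

| Covariance | Upper bound on $\sigma_k$ |
|---|---|
| Arbitrary | $\sqrt{\operatorname{tr}\Sigma/k}$ |
| Rank $q$ | $\sqrt{\operatorname{tr}\Sigma/q}\,(4^{k/q}-1)^{-1/2}$ |
| $\lambda_j\le j^{-\alpha}$, $\alpha>1$ | $C_\alpha k^{-\alpha/2}$ |
| $\lambda_j\le4^{-j}$ | $C\,2^{-\sqrt{2k}}$ |

The first two rows follow from the AM-GM inequality. The third follows from $\int_0^\infty\log(1+t^{-\alpha}/\sigma^2)\,dt=C'_\alpha\sigma^{-2/\alpha}$. The fourth follows from $\frac12\sum_j\log_2(1+4^{t-j})\le t^2/2+C$ for $t\ge0$.

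Theorem 3(b) matches the last two rows up to the factor $\log(2\kappa)$. Take $s=k$ and $s=\lceil\sqrt{2k}\rceil$ respectively, with $\log m\le s\le d$.

## 5. Conclusion

We determined the worst-case expected regret of pricing trees up to universal constants, and gave a dimension-free bound for log-concave features. The teacher's term $2\mathcal K(n)$ is unchanged, and the results do not cover greedy splitting. We do not know whether the factor $\log(2\kappa)$ in Theorem 2 is needed for a fixed price ladder.

# Supplementary Material

## A. A toy example

This example shows that the regular grid behind (1) cannot attain Theorem 1. Let $X=(T,\dots,T)$ with $T$ uniform on $[0,1]$, so that $H(\mu)=0$. Write $\bar x$ for the average coordinate of $x$. Assume $L\sqrt d\le1$, and take two prices with

$$f(x,\tfrac12)=1,\qquad f(x,1)=\tfrac12+L\sqrt d\,\big(|\bar x-\tfrac12|-\tfrac14\big).$$

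At depth $k=d$, the grid reveals only whether $T>1/2$. On either half, the revenue difference between the prices is uniform on $[-L\sqrt d/4,L\sqrt d/4]$. Every pricing of the grid therefore has regret $L\sqrt d/16$.

In contrast, $d$ random cuts locate $T$ in an interval of expected length $2/(d+2)$. With the best price in each leaf, the expected regret is at most $2L/\sqrt d$.

## B. Proof of Theorem 1

Extend each $r(\cdot,p)$ to an $L$-Lipschitz function on $\mathbb R^d$. We use the following standard consequence of the logarithmic Sobolev inequality (Bobkov and Ledoux, 2000).

**(F1)** Let $\pi$ be $N(y,\sigma^2I)$, or the probability measure proportional to $e^{-\|x-y\|^2/2\sigma^2}\nu(dx)$ with $\nu$ log-concave. Every $L$-Lipschitz $u$ satisfies $\mathbb E_\pi e^{t(u-\mathbb E_\pi u)}\le e^{t^2L^2\sigma^2/2}$ for all real $t$. In particular, $\operatorname{Var}_\pi u\le L^2\sigma^2$.

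The first lemma reduces pricing to estimating revenue from the leaf. The estimates appear only in the analysis, so they may depend on $f$ and $\mu$.

**Lemma 1.** *Consider a random partition with at most $2^k$ leaves and random numbers $\psi_p(l)$, jointly independent of the sample. Put $\Delta(x)=\max_p|r(x,p)-\psi_p(l(x))|$, where $l(x)$ is the leaf of $x$. If regret is at most $R+2\mathcal K(n)$ on leaves without training points, then*

$$\mathbb E\operatorname{Reg}_\mu(\hat\tau)\le4\,\mathbb E\Delta(X)+R\,2^k/n+2\mathcal K(n).$$

*Proof.* Let $S$ index the training points in $l(x)$, and suppose $S\neq\emptyset$. For every $p$,

$$\Big|r(x,p)-\frac1{|S|}\sum_{i\in S}p\hat f(x_i,p)\Big|\le\Delta(x)+\frac1{|S|}\sum_{i\in S}\Delta(x_i)+\mathcal K(n).$$

By (2), the regret at $x$ is at most twice the right side. Given the partition and the leaf of each training point, the points in leaf $l$ have law $\mu(\cdot\mid l)$. Hence the middle term contributes at most $\mathbb E\Delta(X)$ in expectation. Finally, $X$ falls in a leaf without training points with probability $\sum_l\mu(l)(1-\mu(l))^n\le2^k/n$. ∎

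Next we approximate revenue by a Gaussian average.

**Lemma 2.** *Let $\nu$ be log-concave and $\sigma>0$. There are $L$-Lipschitz functions $g_p$ such that $F_p(x)=\mathbb Eg_p(x+\sigma G)$ satisfies, for every $\mu$,*

$$\mathbb E_\mu\max_p|r(X,p)-F_p(X)|\le L\sigma\sqrt{2\big(\mathrm{KL}(\mu\|\nu)+\log 2m\big)}.$$

*Proof.* Let $\nu_y(dx)\propto e^{-\|x-y\|^2/2\sigma^2}\nu(dx)$, and put $g_p(y)=\mathbb E_{\nu_y}r(X,p)$. For a unit vector $v$, Cauchy–Schwarz and (F1) give

$$|\partial_vg_p(y)|=\sigma^{-2}\big|\operatorname{Cov}_{\nu_y}(r(X,p),\langle v,X\rangle)\big|\le L.$$

If $X\sim\nu$, then $\nu_y$ is the law of $X$ given $X+\sigma G=y$. Therefore

$$\mathbb E_\nu e^{t(r(X,p)-F_p(X))}\le\mathbb E\,e^{t(r(X,p)-g_p(X+\sigma G))}\le e^{t^2L^2\sigma^2/2}.$$

The first inequality is Jensen's inequality in $G$. The second is (F1), applied conditionally on $X+\sigma G$.

Let $\Delta_0=\max_p|r(\cdot,p)-F_p|$. Summing over prices and signs gives $\mathbb E_\nu e^{t\Delta_0}\le2m\,e^{t^2L^2\sigma^2/2}$. For $t>0$, the entropy inequality gives $t\,\mathbb E_\mu\Delta_0\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^{t\Delta_0}$. Optimizing $t$ proves the claim. ∎

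We now compare random cuts with Gaussian noise. Let $Q$ have half-widths $a_j>0$, put $A=\sum_ja_j^2$, and translate $Q$ so that its center is $0$. Encode the answer of $x$ to a random cut $(j,\theta)$ as $Z=\pm(A/a_j)e_j$, with the plus sign when $x_j>\theta$. For $x\in Q$, the sign has conditional mean $x_j/a_j$. Hence

$$\mathbb E_xZ=x,\qquad\mathbb E_xZZ^\top=AI.\tag{3}$$

**Lemma 3.** *Let $N\sim\mathrm{Poisson}(\lambda)$ and $\sigma^2=A/\lambda$. For each bounded measurable $\varphi:\mathbb R^d\to\mathbb R$, there is a function $\tilde\varphi$ of the answers $(Z_1,\dots,Z_N)$ to $N$ independent random cuts such that*

$$\mathbb E_x(\tilde\varphi-b)^2=\mathbb E(\varphi(x+\sigma G)-b)^2\qquad\text{for all }x\in Q,\ b\in\mathbb R.$$

*Proof.* For $t\in\mathbb R^d$, define

$$\varphi_t(y)=e^{\langle t,y\rangle-\sigma^2\|t\|^2/2},\qquad\tilde\varphi_t=\prod_{i=1}^N\Big(1+\frac{\langle t,Z_i\rangle}{\lambda}\Big).$$

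The identity $\mathbb E\prod_{i\le N}h(Z_i)=e^{\lambda(\mathbb Eh(Z)-1)}$ and (3) give

$$\mathbb E_x\tilde\varphi_t\tilde\varphi_u=e^{\langle t+u,x\rangle+\sigma^2\langle t,u\rangle}=\mathbb E\,(\varphi_t\varphi_u)(x+\sigma G).$$

The $\varphi_t$ are linearly independent, so $\varphi_t\mapsto\tilde\varphi_t$ extends linearly to their span. This map fixes constants and does not depend on $x$. For every $x\in Q$, it is an isometry from the norm of $L^2(N(x,\sigma^2I))$ to that of $L^2(\mathbb P_x)$.

Exponentials span a dense subspace of $L^2(N(0,2\sigma^2I))$. Choose $\varphi^{(i)}$ in the span converging to $\varphi$ in that space. Each $N(x,\sigma^2I)$ has bounded density with respect to $N(0,2\sigma^2I)$. So $\varphi^{(i)}\to\varphi$ in each $L^2(N(x,\sigma^2I))$, and the images $\tilde\varphi^{(i)}$ are Cauchy in each $L^2(\mathbb P_x)$.

There are countably many answer sequences, and each has positive probability under $\mathbb P_0$. Thus $\tilde\varphi^{(i)}$ converges pointwise to a single function $\tilde\varphi$, which is its limit in every $L^2(\mathbb P_x)$. The identity passes to the limit. ∎

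**Lemma 4.** *Draw $\kappa_0\ge1$ random cuts of $Q$, and put $\sigma^2=4A/\kappa_0$. Let $F_p(x)=\mathbb Eg_p(x+\sigma G)$ for $m$ functions $g_p$ that are $L$-Lipschitz. There are estimates $\psi_p$, depending only on the answers and an independent random variable, such that for every $x\in\mathbb R^d$,*

$$\mathbb E_x\max_p|\psi_p-F_p(x)|\le CL\sigma\sqrt{\log m}+L\operatorname{dist}(x,Q).$$

*Proof.* Almost surely, $x$ gives the same answers as its nearest point in $Q$. Since $F_p$ is $L$-Lipschitz, we may assume $x\in Q$. Rescale the functions so that $L\sigma=1$. Put $\lambda=\kappa_0/4$, and first suppose that $N\sim\mathrm{Poisson}(\lambda)$ answers are available.

For $i\in\mathbb Z$, let $\varphi_{p,i}=\mathbf 1\{g_p>i\}$ and $b=\mathbf 1\{F_p(x)>i\}$. Then

$$\begin{aligned}
\mathbb P_x\big(\mathbf 1\{\tilde\varphi_{p,i}>\tfrac12\}\ne b\big)&\le4\,\mathbb E_x(\tilde\varphi_{p,i}-b)^2\\
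&=4\,\mathbb P\big(\varphi_{p,i}(x+\sigma G)\ne b\big)\\
&\le4e^{-(F_p(x)-i)^2/2}.
\end{aligned}$$

The three steps use Markov's inequality, Lemma 3 and (F1), in that order.

Let $\psi'_p$ be $\sup\{i:\tilde\varphi_{p,i}>1/2\}$, clipped to the interval $F_p(0)\pm L\sqrt A$. This interval contains $F_p(x)$. If all tests with $|i-F_p(x)|\ge t$ are correct, then $|\psi_p'-F_p(x)|\le t+1$. So for $t\ge1$,

$$\mathbb P_x\Big(\max_p|\psi'_p-F_p(x)|>t+1\Big)\le8m\sum_{j\ge0}e^{-(t+j)^2/2}\le13m\,e^{-t^2/2}.$$

Integrating gives $\mathbb E_x\max_p|\psi_p'-F_p(x)|\le C\sqrt{\log m}$.

With only $\kappa_0$ answers, draw $N$ independently. Set $\psi_p=\psi_p'$ if $N\le\kappa_0$, and $\psi_p=F_p(0)$ otherwise. The second event has probability at most $e^{\lambda(e-1)-4\lambda}\le e^{-2\lambda}$. The error on it is at most $L\sqrt A=\sqrt\lambda$, so it adds at most $1$ to the expectation. ∎

**Proof of Theorem 1.** After $k'=d(q+t)$ cyclic bisections, with $q$ an integer and $0\le t<1$, every cell has diameter $D$ satisfying

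$$D^2=d\,4^{-q}(1-3t/4)\le(9/8)^2\,d\,4^{-k'/d}.$$

Here we used $\max_{t\in[0,1]}4^t(1-3t/4)<1.264<(9/8)^2$. For $k'=k-\kappa$, this gives $LD\le\frac94\Lambda$.

At every price, the average teacher revenue used to price the leaf of $x$ is within $LD+\mathcal K(n)$ of the true revenue at $x$. Thus $\operatorname{reg}(\hat\tau,x)\le2LD+2\mathcal K(n)$, which proves (a).

For (b), each cell has $A=D^2/4$. So Lemma 4 applies in every cell with $\kappa_0=\kappa$ and the same $\sigma=D/\sqrt\kappa$. Fix a log-concave $\nu$ and take $g_p$ from Lemma 2. The two lemmas give leaf estimates with

$$\mathbb E\Delta(X)\le C\,\frac{LD}{\sqrt\kappa}\sqrt{\mathrm{KL}(\mu\|\nu)+\log m}.$$

Apply Lemma 1 with $R=\frac92\Lambda$ and take the infimum over $\nu$. Part (a) supplies the minimum with $1$. ∎

*Remark.* If only a pointwise bound is wanted, take $k'=k$ and post the teacher's best price at the center of each cell. The same calculation replaces $2\Lambda$ in (1) by $\frac98\Lambda$.

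## C. Proof of Theorem 2

We use two further published facts.

**(F2)** Log-concavity is preserved by affine maps and by conditioning on convex sets. A real log-concave variable $W$ with variance $v>0$ has a unimodal density bounded by $v^{-1/2}$, and $\mathbb P(|W-\mathbb EW|>t\sqrt v)\le e^{1-t}$ (Lovász and Vempala, 2007, Section 5).

**(F3)** Let $v_1,\dots,v_d\in\mathbb R^q$ satisfy $\sum_jv_jv_j^\top=I$, let $\omega_j\ge0$, and let $q<t\le d$. There are weights $w_j\ge0$, at most $t$ of them nonzero, with $\sum_jw_jv_jv_j^\top\succeq(1-\sqrt{q/t})^2I$ and $\sum_jw_j\omega_j\le\sum_j\omega_j$ (Boutsidis et al., 2014, Lemma 3.6).

We start with an unbiased quantizer of fixed depth.

**Lemma 5.** *Let $W$ be real and log-concave, and let $b\ge1$ be an integer. There is a random threshold tree of depth $b$ whose output $Y$ satisfies $\mathbb E[Y\mid W]=W$ and $\mathbb E(Y-W)^2\le C_04^{-b}\operatorname{Var}W$, where $C_0\ge4$ is universal.*

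*Proof.* The case of zero variance is trivial, so standardize $W$. Let $\theta(u)$ be the quantile function of the density $\phi(\theta)=\frac12(1+|\theta|)^{-2}$. With $N=2^b-1$ and $U$ uniform on $(0,1)$, put

$$h_w(u)=\frac{\mathbf 1\{w>\theta(u)\}-\mathbf 1\{0>\theta(u)\}}{\phi(\theta(u))},\qquad Y=\frac1N\sum_{i=0}^{N-1}h_W\Big(\frac{i+U}{N}\Big).$$

Given $U$, binary search among the $N$ thresholds determines $Y$ in depth $b$. Also, $\mathbb E[Y\mid W]=\int_0^1h_W(u)\,du=W$.

The total variation of $h_w$ is at most $4(1+|w|)^2$. Hence $|Y-W|\le4(1+|W|)^2/N$. The fourth moment of $W$ is bounded by (F2), which proves the claim. ∎

Define

$$J(\sigma)=\tfrac12\log_2\det(I+\Sigma/\sigma^2),\qquad s(\sigma)=\operatorname{tr}\big[\Sigma(\Sigma+\sigma^2I)^{-1}\big].$$

**Lemma 6.** *Let $\mu$ be log-concave, $\sigma>0$ and $s=s(\sigma)$. There is a random tree of depth at most $J(\sigma)+C_1s$, with $C_1$ universal, such that*

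$$\mathbb E\operatorname{tr}\operatorname{Cov}(X\mid\text{tree},\text{leaf})\le42\sigma^2s.$$

*Proof.* Center $X$. Let $\omega_j$ be the diagonal entries of $\Sigma(\Sigma+\sigma^2I)^{-1}$, so that $\sum_j\omega_j=s$. Let the columns of $V$ be orthonormal eigenvectors for the $q$ eigenvalues of $\Sigma$ above $\sigma^2$. Then $q\le2s$.

Write $X=Vz+X^\perp$ with $z=V^\top X$. Every eigenvalue $\lambda_j\le\sigma^2$ satisfies $\lambda_j\le2\sigma^2\lambda_j/(\lambda_j+\sigma^2)$. It follows that

$$\mathbb E(X_j^\perp)^2\le2\sigma^2\omega_j.\tag{4}$$

If $q=0$, no split is needed, so assume $q\ge1$.

*Selecting features.* By (F3), there is $W=\operatorname{diag}(w_j)$ with $t\le4q\le8s$ nonzero entries such that

$$V^\top WV\succeq I/4,\qquad\sum_jw_j\omega_j\le s.\tag{5}$$

If $4q\ge d$, simply take $W=I$. Relabel the selected features as $1,\dots,t$, and put

$$\delta_j^2=\sigma^2/w_j,\qquad\Gamma=\operatorname{Cov}(X_1,\dots,X_t)+\operatorname{diag}(\delta_j^2).$$

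The successive Schur complements of $\Gamma$ are

$$\gamma_j=\delta_j^2+\min_\alpha\Big\{\mathbb E\Big(X_j-\sum_{i<j}\alpha_iX_i\Big)^2+\sum_{i<j}\alpha_i^2\delta_i^2\Big\},$$

and their product is $\det\Gamma$.

*Building the tree.* Let $b_j=\lceil\frac12\log_2(C_0\gamma_j/\delta_j^2)\rceil$. At stage $j=1,\dots,t$, apply Lemma 5 with depth $b_j$ to the conditional law of $X_j$ in each current leaf, using fresh randomness. This law is log-concave by (F2). Write the output as $Y_j=X_j+\xi_j$.

The error $\xi_j$ has mean zero given $X$ and the earlier randomness. So the errors are uncorrelated with $X$ and with one another.

We claim that $\mathbb E\xi_j^2\le\delta_j^2$. Assume this for all $i<j$. The current tree and leaf determine $Y_1,\dots,Y_{j-1}$. Hence the expected conditional variance of $X_j$ is at most

$$\min_\alpha\mathbb E\Big(X_j-\sum_{i<j}\alpha_iY_i\Big)^2\le\gamma_j.$$

Lemma 5 now gives $\mathbb E\xi_j^2\le C_04^{-b_j}\gamma_j\le\delta_j^2$, as claimed.

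*Depth.* We have

$$\begin{aligned}
\sum_jb_j&\le\tfrac12\log_2\frac{\det\Gamma}{\prod_j\delta_j^2}+Ct\\
&=\tfrac12\log_2\det\big(I+\Sigma^{1/2}W\Sigma^{1/2}/\sigma^2\big)+Ct\\
&\le J(\sigma)+\frac1{2\log2}\sum_{j=1}^d(w_j-1)\omega_j+Ct\\
&\le J(\sigma)+C_1s.
\end{aligned}$$

The equality is Sylvester's determinant identity. The next line bounds a concave function of $W$ by its tangent at $W=I$. The last line uses (5).

*Error.* Set $Y_j=\xi_j=0$ for $j>t$, and let $\hat z=(W^{1/2}V)^+W^{1/2}Y$. By (5), $W^{1/2}V$ has full column rank and its pseudoinverse has norm at most $2$. Using (4) and (5),

$$\mathbb E\|\hat z-z\|^2\le4\,\mathbb E\|W^{1/2}(X^\perp+\xi)\|^2\le4(2\sigma^2s+t\sigma^2)\le40\sigma^2s.$$

Therefore $\mathbb E\|X-V\hat z\|^2\le42\sigma^2s$. The tree and leaf determine $V\hat z$, so the lemma follows. ∎

**Proof of Theorem 2.** Put $\sigma=2^{C_1+2}\sigma_k$ and $s=s(\sigma)$. The derivative of $J$ with respect to $\log_2\sigma$ is $-s(\sigma)$, and $s(\cdot)$ is decreasing. Hence

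$$J(\sigma)\le k-(C_1+2)s.\tag{6}$$

If $s\le1/2$, all eigenvalues are at most $\sigma^2$, and $\operatorname{tr}\Sigma\le2\sigma^2s\le\sigma^2$. A single leaf with $\psi_p=r(\mathbb EX,p)$ has $\mathbb E\Delta(X)\le L\sigma$. Lemma 1 with $R=1$ then finishes the proof.

Otherwise, put $\kappa_0=\lceil s\rceil\le2s$. Build the tree of Lemma 6. By (6), at least $\kappa_0$ levels remain. Since also $s\le d$, we have $\kappa_0\le\kappa$.

Fix a leaf $l$ of positive mass. Its conditional law $\mu_l$ is log-concave. Let $v_j$ be its coordinate variances, and let $T_l=\sum_jv_j$. If $T_l=0$, revenue is almost surely constant on $l$ at each price, and no cut is needed. Otherwise, let $Q_l$ be the box centered at the mean of $\mu_l$ with half-widths

$$a_j=R_0\sqrt{v_j+T_l/d},\qquad R_0=1+\log\kappa_0.$$

Then $A=2R_0^2T_l$. By (F2),

$$\mathbb E_{\mu_l}\operatorname{dist}(X,Q_l)^2\le\sum_jv_j\int_0^\infty2u\,e^{1-R_0-u}\,du=\frac{2T_l}{\kappa_0}.$$

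Refine $l$ by $\kappa_0$ random cuts of $Q_l$. Apply Lemmas 2 and 4 with $\mu=\nu=\mu_l$ and noise variance $8R_0^2T_l/\kappa_0$. The expected value of $\Delta$ within $l$ is then at most $CLR_0\sqrt{T_l\log m/\kappa_0}$.

Averaging over leaves and trees, Jensen's inequality and Lemma 6 give

$$\mathbb E\Delta(X)\le CLR_0\sqrt{42\sigma^2s\log m/\kappa_0}\le C'L\sigma_k\log(2\kappa)\sqrt{\log m}.$$

Lemma 1 with $R=1$ completes the proof. ∎

## D. Proofs of Theorem 3 and Corollary 4

We color the feature space so that nearby points have few possible color differences, while every large box contains all colors in similar proportions.

**Lemma 7.** *Let $c_0$ be a sufficiently small universal constant. For integers $1\le\ell\le s$ and $h>0$, put $\rho=c_0h\sqrt\ell$. There are a prime $M\le600^\ell$, a coloring $\chi:\mathbb R^s\to\mathbb Z_M$, and a symmetric set $\mathcal D\subset\mathbb Z_M$ with $|\mathcal D|\le M/3$, such that:*

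*(i) If $\|x-x'\|<\rho$, then $\chi(x)-\chi(x')\in\mathcal D$.*

*(ii) In every axis-aligned box of volume at least $(h/2)^s$, each color occupies a fraction between $1/(2M)$ and $3/(2M)$.*

*Proof.* Choose a prime $M\in[3\cdot100^\ell,6\cdot100^\ell]$. Write $\langle\theta\rangle$ for the distance from $\theta$ to the nearest integer. If $a$ is a uniform nonzero residue and $u\not\equiv0$, then

$$\mathbb E\langle ua/M\rangle^{-1/2}=\frac2{M-1}\sum_{i=1}^{(M-1)/2}\sqrt{M/i}\le4.$$

Averaging over independent residues gives nonzero $a_1,\dots,a_\ell$ with $\sum_{u\not\equiv0}\prod_b\langle ua_b/M\rangle^{-1/2}\le4^\ell M$. Consequently,

$$\sum_{u\not\equiv0}\prod_{b=1}^\ell\langle ua_b/M\rangle^{-1}\le16^\ell M^2.\tag{7}$$

Divide the coordinates into $\ell$ nonempty blocks of sizes $n_b\le\bar n:=\lceil s/\ell\rceil$. With $\eta=c_0h$, define

$$\Psi_b(x)=n_b^{-1/2}\sum_{j\in\text{block }b}x_j,\qquad z_b(x)=\lfloor\Psi_b(x)/\eta\rfloor,\qquad\chi(x)=\sum_ba_bz_b(x)\bmod M.$$

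For (i), note that $\Psi$ is $1$-Lipschitz. So $\|x-x'\|<\rho$ implies $\|z(x)-z(x')\|\le2\sqrt\ell$. The number of integer vectors of norm at most $2\sqrt\ell$ is at most $e^{4\ell}(\sum_{i\in\mathbb Z}e^{-i^2})^\ell\le100^\ell$. Let $\mathcal D$ be their image under $z\mapsto\sum_ba_bz_b\bmod M$.

For (ii), let $X$ be uniform on the box, and let $g_b$ be the geometric mean of its side lengths in block $b$. The variables $\Psi_b(X)$ are independent and log-concave. By the AM-GM inequality, their variances are at least $g_b^2/12$.

By (F2), the density of $\Psi_b(X)/\eta$ has total variation at most $2\sqrt{12}\,\eta/g_b$. The same bound holds for $\sum_i|\mathbb P(z_b=i+1)-\mathbb P(z_b=i)|$. Summation by parts and $|1-e^{2\pi\mathrm i\theta}|\ge4\langle\theta\rangle$ give

$$\big|\mathbb Ee^{2\pi\mathrm i\theta z_b}\big|\le\min\Big\{1,\frac{2\eta}{g_b\langle\theta\rangle}\Big\}\le\Big(\frac{2\eta}{g_b}\Big)^{n_b/\bar n}\langle\theta\rangle^{-1}.$$

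Now $\prod_bg_b^{n_b}\ge(h/2)^s$ and $s/\bar n\ge\ell/2$. Multiplying over blocks and using (7),

$$\sum_{u\not\equiv0}\big|\mathbb Ee^{2\pi\mathrm iu\chi(X)/M}\big|\le(4c_0)^{\ell/2}\,16^\ell\,600^{2\ell}\le\tfrac12$$

for small $c_0$. Fourier inversion on $\mathbb Z_M$ proves (ii). ∎

**Three hard instances.** Let $\nu$ be uniform on a box in $\mathbb R^s$ of volume $2^kh^s$. For each color $i$, define the $1$-Lipschitz reward

$$u_i(x)=\big(\rho-\operatorname{dist}(x,\chi^{-1}(i))\big)_+.$$

It equals $\rho$ where $\chi=i$, and it vanishes where $\chi\notin i+\mathcal D$.

In any tree of depth $k$, call a leaf *large* if its $\nu$-mass is at least $2^{-k-1}$. Large leaves have total mass at least $1/2$. Lemma 7(ii) applies to each of them and to the whole box.

1. *All $M$ rewards, under $\nu$.* The best reward is $\rho$ everywhere. In a large leaf, any fixed reward is positive on a fraction at most $3|\mathcal D|/(2M)\le1/2$. The regret is at least $\rho/4$.
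2. *Two rewards $u_0,u_{i'}$ with $i'\notin\mathcal D$, under $\nu$.* In a large leaf, either choice loses $\rho$ on the color class of the other. The regret is at least $\rho/(4M)$.
3. *The same two rewards, under $\nu'=\nu(\cdot\mid\chi\in\{0,i'\})$.* The conditioning event has probability between $1/M$ and $3/M$, and contains all the losses counted in instance 2. So $\mathrm{KL}(\nu'\|\nu)\le\log M$, and the regret is at least $\rho/12$.

**From rewards to demand.** Suppose $y_0,\dots,y_{m-1}$ are $L$-Lipschitz functions with values in $[0,1/(8m)]$. A shorter list can be padded with zero functions, which cannot help a tree. Put

$$p_i=\frac12+\frac i{2m},\qquad f(x,p_i)=\frac{1/4+y_i(x)}{p_i}.$$

Then $f\in[0,1]$ and $r(x,p_i)=1/4+y_i(x)$. Demand is nonincreasing because $p_{i+1}/p_i\ge1+1/(2m)$.

To extend $f$ to all prices in $[0,1]$, use the demand at the next ladder price above, and zero demand above $p_{m-1}$. Assumption 2 still holds, and every added price is dominated by a ladder price.

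**Proof of Theorem 3(a).** Take $s=\kappa$, the box $[0,1]^s$, and $h=2^{-k/s}$. Embed this box in $[0,1]^d$ by repeating each coordinate $\beta^2=\lfloor d/s\rfloor$ times and setting the remaining coordinates to zero. The image of $\nu$ is log-concave, and the embedding preserves relative entropy. A depth-$k$ tree on the image induces a tree of depth at most $k$ on $[0,1]^s$.

The map $\pi$ that averages each group of repeated coordinates is $1/\beta$-Lipschitz. So $y_i=L\beta\,u_i\circ\pi$ is $L$-Lipschitz on $[0,1]^d$. With $\varepsilon=\Lambda/\sqrt\kappa$, we have

$$\frac{\varepsilon}{2\sqrt2}\le L\beta h\le\varepsilon,\qquad B=\varepsilon\sqrt{\min(\kappa,H+\log m)}.$$

Let $\ell_0=\min\{\kappa,\lfloor\max(H,\log m)/\log600\rfloor\}$ and $\ell=\max(1,\ell_0)$. Choose the instance as follows.

- If $\ell_0=0$, use instance 2. Here $M\le600$.
- If $\ell_0\ge1$ and $\log m\ge H$, use instance 1. Here $M\le m$.
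- If $\ell_0\ge1$ and $\log m<H$, use instance 3. Here $\log M\le H$.

In all three cases,

$$c\min(\kappa,H+\log m)\le\ell\le2\min(\kappa,H+\log m).$$

The rewards are at most $L\beta\rho\le2c_0B\le1/(8m)$, so they define a valid demand function. The regret of every tree is at least $cL\beta\rho\ge c'B$. ∎

**Proof of Theorem 3(b).** Let the rewards $y_i=Lu_i$ depend on the first $s$ coordinates, and take

$$h=\sqrt{12}\,(\lambda_1\cdots\lambda_s)^{1/(2s)}2^{-k/s}.$$

In a leaf of mass at least $2^{-k-1}$, these coordinates are uniform on a box of volume at least $h^s/2$. The bounds for instances 1 and 2 therefore still hold. Choose $\ell$ and the instance as in part (a), with $H=0$ and with $s$ in place of $\kappa$. Then $cB\le L\rho\le5c_0B\le1/(8m)$, and the claim follows. ∎

**Proof of Corollary 4.** When demand is nonincreasing, rounding a price down to the ladder $\{0,1/m,\dots,(m-1)/m\}$ loses at most $1/m$ in revenue. The upper bound follows from Theorem 1 with $m=\lceil1/\varepsilon\rceil$, $\hat f=f$ and $n\to\infty$.

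For the lower bound, use Theorem 3(a) with $H=0$ and $m=\lceil\varepsilon^{-1/2}\rceil$. For small $\varepsilon$, we have $B\le\varepsilon\sqrt{\log m}\le1/m$. The distribution constructed for $H=0$ is log-concave, and the demand function extends to all prices as described above. ∎
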